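# The Noiseless Binary Energy Harvesting Channel: Lookahead Asymptotics for Any Finite Battery, and Suboptimality of Instantaneous Strategies for a Unit Battery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noiseless binary energy harvesting channel with i.i.d. Bernoulli($q$) energy arrivals, $0<q<1$, which the receiver does not observe. Its capacity is known for a unit-sized battery and a causal encoder. We allow any finite battery size $B$ and an encoder that sees the arrivals $\ell$ slots ahead. For fixed $B$ and $q$, we show that the capacity satisfies
$$C_\ell=\Lambda-\frac{\log \ell}{2\ell}+O\Big(\frac{\log\log \ell}{\ell}\Big),\qquad \ell\to\infty .$$
Here $\Lambda$, the capacity with unlimited lookahead, is the Lyapunov exponent of two explicit matrices. For $B=1$ it equals $q^2\sum_{k\ge1}(1-q)^{k-1}\log(k+1)$. The converse covers all encoders, including sliding-window ones, and the expansion also holds for ternary inputs. For the causal binary channel with $B=1$, we prove that Shannon strategies that use only the current battery state fall strictly short of capacity for every $0<q<1$, however the codebook is chosen. This disproves a conjecture of Mao and Hassibi for this channel.

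## I. Introduction

A transmitter powered by harvested energy can send a costly symbol only when its battery is charged. The receiver does not see the battery, so it cannot tell a chosen silence from a forced one. The resulting loss of rate depends on what the encoder knows about its energy supply, and on how much of this knowledge it uses. We examine both effects for the noiseless binary energy harvesting channel (BEHC).

Tutuncuoglu, Ozel, Yener and Ulukus [1] treat a unit-sized battery and a causal encoder. They pass to a timing channel and express the capacity as $\max I(U;T)/\mathbb E[T]$, with an auxiliary variable of infinite cardinality. Reference [2] gives convergent convex programs for this capacity and evaluates it to within $10^{-6}$. For general finite batteries, [3] and [4] give multi-letter expressions. Reference [3] conjectures that strategies that see only the currently available energy are optimal. The numerical results of [1] point against this conjecture, but they cover only Markov codebooks of order at most two.

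Knowledge of future arrivals is considered in [5], which finds the capacity of a Gaussian channel whose full recharges are known in advance at both ends. Reference [6] studies power control with finite lookahead. For memoryless channels with i.i.d. states, [7] gives convergent finite-block bounds on the capacity with lookahead, and [8] gives the noncausal capacity.

In this paper, we first show that, for every $0<q<1$, instantaneous strategies cannot attain or approach the capacity found in [1] (Theorem 1). We then remove two assumptions of the capacity theorem of [1], the unit battery and the causal encoder. For every finite battery, we determine the capacity with lookahead $\ell$ up to an error $O(\ell^{-1}\log\log\ell)$ (Theorem 4). The limit $\Lambda$ is what [8] leads one to expect for a deterministic channel. For a unit battery, it is the noiseless analogue of the formula in [5]. The main contribution is the exact leading loss $(\log\ell)/(2\ell)$, and in particular its converse. We do not determine the causal capacity for $B\ge2$.

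Our converse combines a genie with an estimate of the state information leaked to the receiver. These two devices are used separately in [1]. The factor $1/2$ has the same origin as the redundancy of channel simulation found in [9], [10]. Those results concern block simulation of a memoryless channel. Here the constraint has memory, the input law is arbitrary, and the encoder need not work in blocks.

## II. Channel Model

The arrivals $E_0,E_1,\dots$ are i.i.d. Bernoulli($q$), with $0<q<1$ and $r=1-q$. The battery has integer size $B\ge1$. We use the transmit-first model of [1]. In slot $i$ the input $X_i\in\{0,1\}$ must satisfy $X_i\le S_i$, where
$$S_1=E_0,\qquad S_{i+1}=\min\{S_i-X_i+E_i,\;B\}.$$
The receiver observes $X^n$ and nothing else.

An encoder has *lookahead* $\ell$ if $X_i$ is a function of the uniform message $W$ and of $E_0,\dots,E_{i+\ell-1}$. Let $C_\ell$ be the capacity under the average error criterion. Let $C_\infty$ be the capacity when the encoder knows all arrivals in advance. Then $C_0\le C_1\le\dots\le C_\infty$.

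For $\ell=0$, the encoder knows the battery history and also the arrivals lost to overflow. The latter act only as private randomness, which does not increase capacity. Thus $B=1$, $\ell=0$ is the setting of [1].

Logarithms are to base 2, and $H_2$ is the binary entropy function. The letter $K$ denotes a constant that depends only on $B$ and $q$ and may change between occurrences. We use two standard maximum entropy bounds, for a positive integer variable $J$ and an integer variable $\Theta$:
$$H(J)\le\log(\mathrm e\,\mathbb E[J]),\qquad H(\Theta)\le\tfrac12\log\Big(2\pi \mathrm e\big(\operatorname{Var}\Theta+\tfrac1{12}\big)\Big).\tag{1}$$

## III. Suboptimality of Instantaneous Shannon Strategies

In this section $B=1$, $\ell=0$ and $C=C_0$. An instantaneous code chooses $X_i$ as a function of $(i,W,S_i)$. Equivalently, each message $w$ specifies a set $\mathcal A_w$ of slots, with $X_i=S_i$ for $i\in\mathcal A_w$ and $X_i=0$ otherwise. Let $C_{\rm inst}$ be the supremum of the rates achievable by such codes. It bounds the rates of i.i.d. codebooks and of Markov codebooks of every order.

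We recall the timing representation. The wait for energy after a transmitted 1 is a geometric variable $Z$, with $p_z=\Pr[Z=z]=qr^z$ for $z\ge0$. A *timing strategy* is an integer-valued map $u$ with $u(z)>z$ and $\mathbb E[u(Z)]<\infty$. It gives the time $u(Z)$ until the next 1, whose law we denote by $P_u$. By [1, Lemma 1 and Theorem 1],
$$C=\sup_U\frac{I(U;T)}{\mathbb E[T]},\qquad T=U(Z),\tag{2}$$
where $U$ is a random strategy independent of $Z$ with $\mathbb E[T]<\infty$. Also $0<C\le1$.

We show that the greedy strategy $g(z)=z+1$ is strictly wasteful in (2), and that instantaneous codes cannot avoid strategies close to it.

### A. The Slack of a Timing Strategy

The first lemma adapts the divergence characterization of capacity [11] to (2).

**Lemma 1.** *There are numbers $Q(t)>0$, $t\ge1$, with $\sum_tQ(t)\le1$, for which the following holds. Put $c(t)=-\log Q(t)-Ct$, and define the slack*
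$$\varepsilon(u)=C\,\mathbb E[u(Z)]-D(P_u\|Q)=H(P_u)-\mathbb E[c(u(Z))].$$
*Then $\varepsilon(u)\ge0$ for all $u$, and $c$ is bounded above by some $\bar c>0$. Moreover, there are random strategies $U_n$ with $\mathbb E[\varepsilon(U_n)]\to0$ whose output laws $Q_n$ converge pointwise to $Q$.*

**Proof:** Let $\Phi(U)=I(U;T)-C\,\mathbb E[T]\le0$. By (1) and $C>0$, a maximizing sequence $U_n$ for (2) has bounded $\mathbb E[T]$. Hence $\Phi(U_n)\to0$. Pass to a subsequence along which $Q_n$ has a pointwise limit $Q$.

Fix $u$, and choose $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\Phi(U_n)/\alpha_n\to0$. Use $u$ with probability $\alpha_n$ and $U_n$ otherwise. This mixture has output law $Q_n'=(1-\alpha_n)Q_n+\alpha_nP_u$. Applying $\Phi\le0$ to it gives
$$0\ge(1-\alpha_n)\Phi(U_n)+\alpha_n\big(D(P_u\|Q'_n)-C\,\mathbb E[u(Z)]\big).$$
Divide by $\alpha_n$. Since $H(P_u)<\infty$ and $Q_n'\to Q$, Fatou's lemma yields $D(P_u\|Q)\le C\,\mathbb E[u(Z)]$. Taking $u=g$ shows that $Q$ is positive everywhere.

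Next take $u(z)=\max\{t,z+1\}$. From $c(s)\ge-Cs$ and $H(P_u)\le H(Z)$, we get $(1-r^t)c(t)\le H(Z)+C/q$. Thus $c$ is bounded above, and the expectations of $c$ used here converge absolutely. Finally,
$$0\le\mathbb E[\varepsilon(U_n)]=-\Phi(U_n)-D(Q_n\|Q)\le-\Phi(U_n)\to0.\qquad\blacksquare$$

**Lemma 2.** *The greedy strategy has $\varepsilon(g)>0$.*

**Proof:** Suppose $\varepsilon(g)=0$. The function $\phi(y)=(1+y)\log(1+y)-y\log y$ is strictly increasing. Merging two atoms of masses $m$ and $ym$ lowers entropy by $m\phi(y)$. Put $\kappa=\phi(r)$.

Change $g$ only at $z=t-1$, from $t$ to $t+1$. The new strategy has slack $p_{t-1}\big(c(t)-c(t+1)-\kappa\big)$, so
$$c(t)-c(t+1)\ge\kappa,\qquad t\ge1.\tag{3}$$
Equivalently, $Q(t+1)/Q(t)\ge2^{\kappa-C}$. Since $\kappa\ge\log(1+r)$ and $C\le1$,
$$Q(t)\ge Q(1)\Big(\frac{1+r}{2}\Big)^{t-1}.\tag{4}$$

Now let $u$ be any strategy and $T=u(Z)$. By (3),
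$$\varepsilon(u)=\varepsilon(u)-\varepsilon(g)\ge\kappa\,\mathbb E[T-1-Z]-H(Z|T)=\sum_t\psi_t\big(u^{-1}(t)\big),$$
where $\psi_t$ is the contribution of the event $T=t$, and $\psi_t(\emptyset)=0$. For $\mathcal D=\{z_1<\dots<z_\nu\}\subset\{0,\dots,t-1\}$, put $m_i=p_{z_1}+\dots+p_{z_i}$. Merge the atoms in this order and use $\sum_{i<\nu}m_i=\sum_ip_{z_i}(\nu-i)$. This gives
$$\psi_t(\mathcal D)=\kappa\sum_{i=1}^{\nu}p_{z_i}\big[(t-1-z_i)-(\nu-i)\big]+\sum_{i=1}^{\nu-1}m_i\Big[\kappa-\phi\Big(\frac{p_{z_{i+1}}}{m_i}\Big)\Big].$$
Every term is nonnegative, because $t-1-z_i\ge\nu-i$ and $p_{z_{i+1}}/m_i\le r$.

Suppose $z_1\le t-3$. If $\nu\le2$, the term $i=1$ of the first sum is positive. If $\nu\ge3$, then $p_{z_3}/m_2<r$, so the term $i=2$ of the second sum is positive. For fixed $t\ge3$ there are finitely many sets $\mathcal D$. Hence there is $\delta_t>0$ such that $\varepsilon(u)\ge\delta_t$ whenever $u(z)=t$ for some $z\le t-3$.

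Since $\mathbb E[\varepsilon(U_n)]\to0$, the probability that $U_n$ has this property tends to zero. Therefore $Q(t)\le p_{t-2}+p_{t-1}\le r^{t-2}$ for all $t\ge3$. This contradicts (4), because $r<(1+r)/2$. $\blacksquare$

### B. A Strict Gap to Capacity

**Theorem 1.** *For the noiseless causal BEHC with $B=1$, we have $C_{\rm inst}<C_0$ for every $0<q<1$.*

**Proof:** If $u(z)=z+1$ for all $z<k$, then
$$\varepsilon(u)\ge\sum_{t=1}^kp_{t-1}\big(-\log p_{t-1}-c(t)\big)-r^k\bar c .$$
The right side tends to $\varepsilon(g)$ as $k\to\infty$. Fix $k$ so that it is at least $\delta=\varepsilon(g)/2>0$.

Take an instantaneous code of length $n$, and extend each $\mathcal A_w$ by all slots after $n$. Let $T_1,T_2,\dots$ be the times between successive 1s, counted from slot 0, and let $\tau_j=T_1+\dots+T_j$. Given $(W,T^{j-1})$, the variable $T_j$ has law $P_{u_j}$, where
$$u_j(z)=\min\{t>z:\ \tau_{j-1}+t\in\mathcal A_W\}.$$
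Let $J$ be the first multiple of $k$ with $\tau_J>n$. Then $J\le n+k$, the event $\{j\le J\}$ is determined by $T^{j-1}$, and $T^J$ determines $X^n$. At most $k$ further 1s are needed after slot $n$, so $\mathbb E[\tau_J]\le n+k/q$.

Split $T^J$ into groups of $k$ terms, and let $\Xi$ count the groups equal to $(1,\dots,1)$. If such a group starts at index $j$, then the $k$ slots after $\tau_{j-1}$ all belong to $\mathcal A_W$. Since $\mathcal A_W$ does not depend on the arrivals, this forces $u_j(z)=z+1$ for *all* $z<k$. Hence
$$\sum_{j\le J}\varepsilon(u_j)\ge\delta\,\Xi.\tag{5}$$

On a single group, define the test measure
$$Q'(t^k)=\zeta^{-1}\,2^{-\delta\mathbf 1\{t^k=(1,\dots,1)\}}\prod_{i=1}^kQ(t_i),\qquad \zeta=1-(1-2^{-\delta})Q(1)^k\in(0,1).$$
Its total mass is at most one. The possible values of $T^J$ form a prefix-free set, so the product of $Q'$ over groups also has mass at most one on them. Put $\beta=-k^{-1}\log\zeta>0$. Then
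$$\begin{aligned}I(W;X^n)&\le\mathbb E\Big[\log\frac{P(T^J|W)}{Q'(T^J)}\Big]\\
&=\mathbb E\Big[\sum_{j\le J}D(P_{u_j}\|Q)+\delta\,\Xi-\beta J\Big]\\
&=\mathbb E\Big[C\tau_J-\sum_{j\le J}\varepsilon(u_j)+\delta\,\Xi-\beta J\Big]\\
&\le C\,(n+k/q)-\beta\,\mathbb E[J],\end{aligned}$$
where the last step uses (5).

Let $\mu=n^{-1}\sum_{i\le n}\mathbb E[X_i]$. Then $\mathbb E[J]\ge n\mu$, and also $I(W;X^n)\le nH_2(\mu)$. Fano's inequality gives
$$C_{\rm inst}\le\max_{0\le\mu\le1}\min\{H_2(\mu),\,C-\beta\mu\}<C.\qquad\blacksquare$$

The schemes of [2] approach capacity because they adapt the slots in which a 1 is attempted to the earlier outputs. Theorem 1 shows that fixing these slots in advance always loses rate.

## IV. Counting Representation of the BEHC

From here on $B$ is arbitrary. With a larger battery or with lookahead, a transmitted 1 no longer restarts the system. We therefore count feasible words instead of using timings.

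For $e\in\{0,1\}^n$, let $\mathcal F_s(e)$ be the set of input words that are feasible under the arrivals $e$ from initial level $s$. It contains the zero word, and it grows with $s$ and with each $e_i$. Put
$$N(e)=|\mathcal F_B(e)|,\qquad N_0(e)=|\mathcal F_0(e)|,\qquad a_n=\mathbb E[\log N(E^n)],\qquad a_n^0=\mathbb E[\log N_0(E^n)],$$
where $E^n=(E_1,\dots,E_n)$. Define two matrices, indexed by $\{0,\dots,B\}$, by
$$M_j(s,s')=\big|\{x\in\{0,1\}:\ x\le s,\ \min\{s-x+j,B\}=s'\}\big|,\qquad j=0,1.$$
Write $M_e=M_{e_1}\cdots M_{e_n}$. Row $s$ of $M_e$ sums to $|\mathcal F_s(e)|$, so $N(e)$ is the largest row sum. Thus
$$\Lambda=\lim_{n\to\infty}a_n/n$$
is the top Lyapunov exponent of this random matrix product.

**Lemma 3.** *The limit exists, and*
$$n\Lambda-B/q\le a_n^0\le n\Lambda\le a_n\le n\Lambda+B/q,\qquad \operatorname{Var}\big(\log N_0(E^n)\big)\le2nB^2/q.\tag{6}$$
*For $B=1$,*
$$\Lambda=q^2\sum_{k\ge1}r^{k-1}\log(k+1).\tag{7}$$

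**Proof:** Monotonicity in the initial level gives $N(ee')\le N(e)N(e')$ and $N_0(ee')\ge N_0(e)N_0(e')$. So $a_n$ is subadditive and $a_n^0$ is superadditive.

Let $\tau(e)$ be the position of the $B$th arrival, or the length of $e$ if there are fewer than $B$ arrivals. Staying silent through $B$ arrivals fills the battery. Hence
$$N(e)\le2^{\tau(e)}N_0(e).\tag{8}$$
We have $\mathbb E[\tau]\le B/q$ and $\mathbb E[\tau^2]\le2B^2/q^2$. Thus $0\le a_n-a_n^0\le B/q$, and Fekete's lemma gives the first part of (6).

The set $\mathcal F_0(e^i)$ does not depend on $e_i$, and
$$|\mathcal F_0(e^i)|\,N_0(e_{i+1}^n)\le N_0(e)\le|\mathcal F_0(e^i)|\,N(e_{i+1}^n).$$
By (8), changing $e_i$ changes $\log N_0(e)$ by at most $\tau(e_{i+1}^n)$. The Efron–Stein inequality bounds the variance by $nqr\cdot2B^2/q^2\le 2nB^2/q$.

For $B=1$, cut $e$ after each arrival. Each piece starts with a full battery and can hold at most one 1. A piece of length $k$ therefore contributes a factor $k+1$ to $N(e)$. The lengths are i.i.d. with law $qr^{k-1}$ and mean $1/q$. The law of large numbers and bounded convergence give (7). $\blacksquare$

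## V. Upper Bounds on the Capacity with Lookahead

### A. Genie Upper Bound with Guard Intervals

Consider one block of $b$ slots that starts with a full battery and whose arrivals the encoder knows in advance. Let
$$G_b=\sup I(U;X),$$
where $U$ is finite-valued and independent of $E^b$, and $X\in\mathcal F_B(E^b)$ is a function of $(U,E^b)$. We reduce a general encoder to this block problem by revealing some of the arrivals.

**Lemma 4.** *We have $C_\infty\le\Lambda$. For all $\ell,b\ge1$,*
$$C_\ell\le\frac{G_b+a_\ell}{b+\ell}.\tag{9}$$

**Proof:** Every encoder satisfies $I(W;X^n)\le I(W;X^n|E^n)\le H(X^n|E^n)\le a_n$. With Fano's inequality, this gives the first claim.

For the second, pad the code with zeros so that $n=m(b+\ell)$. Divide time into $m$ periods, each a *window* of $b$ slots followed by a *guard* of $\ell$ slots. Let $\mathbf E_j$ and $\mathbf X_j$ be the arrivals and inputs in window $j$. Let $\Gamma$ consist of $E_0$ and all guard arrivals.

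Given $\Gamma$, the inputs in each guard have entropy at most $a_\ell$. Since $\Gamma$ is independent of $W$,
$$I(W;X^n)\le I(W;X^n|\Gamma)\le\sum_{j=1}^mI(W;\mathbf X_j|\mathbf X^{j-1},\Gamma)+ma_\ell .$$
During window $j$, the encoder cannot see past guard $j$. Put $U_j=(W,\Gamma,\mathbf E^{j-1})$. Then $U_j$ determines $\mathbf X^{j-1}$ and is independent of $\mathbf E_j$. Also, $\mathbf X_j\in\mathcal F_B(\mathbf E_j)$ is a function of $(U_j,\mathbf E_j)$. So the $j$th term is at most $I(U_j;\mathbf X_j)\le G_b$, and Fano's inequality gives (9). $\blacksquare$

### B. State Leakage Within a Window

We next show that $G_b$ is smaller than $a_b$ by about $\frac12\log b$. The loss comes from the following inequality, a version of the anti-concentration mechanism behind the converses of [9], [10].

**Lemma 5.** *Let $P$ be a positive law on a finite set, and let $R(\sigma)\propto P(\sigma)2^{-f(\sigma)}$. Suppose $R(t-1<f\le t)\le\gamma$ for all real $t$. Then every nonempty set $A$ satisfies*
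$$D\big(P(\cdot|A)\,\|\,R\big)\ge-\log(2\mathrm e\gamma).$$

**Proof:** On $A$, the function $\rho=\log\big(P(\cdot|A)/R\big)$ equals $f$ plus a constant. Therefore
$$P(\rho\le t\,|\,A)=\sum_{\sigma\in A:\,\rho(\sigma)\le t}R(\sigma)2^{\rho(\sigma)}\le\gamma\sum_{i\ge0}2^{t-i}=2\gamma2^t .$$
So under $P(\cdot|A)$, the variable $2\gamma2^\rho$ stochastically dominates a uniform variable on $[0,1]$. Its logarithm thus has mean at least $-\log\mathrm e$. $\blacksquare$

We will take $f=\log N$. To control this function, we reveal all arrivals except a sparse set on which it is nearly additive.

A *site* is a run of $\lambda=2B+1$ slots with arrivals $0^B\sigma1^B$. We call $\sigma\in\{0,1\}$ its center bit. Let $\omega=0^B1^B$, and put
$$p=(qr)^B,\qquad\theta=\frac{4^B-1}{4^B+1},\qquad d=\min\{i\ge1:\ 4B\theta^{\,i-1}\le1/b\},\qquad h=\lceil2d/p\rceil .$$
Divide the window into $\lfloor b/L\rfloor$ *cells* of length $L=2Bh+\lambda=O(\log b)$ and a remainder. Each cell consists of $h$ sub-blocks of length $2B$, followed by $\lambda$ slots. A cell is *active* if at least $d$ of its sub-blocks have arrivals $\omega$ and its last $\lambda$ slots form a site. Whether a cell is active does not depend on the center bit.

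Let $V$ be $E^b$ with the center bits of the active cells erased, and let $k$ be the number of active cells. Given $V=v$, the erased bits $\sigma=(\sigma_1,\dots,\sigma_k)$ have the i.i.d. Bernoulli($q$) law, which we denote by $P$. Fix $v$. Write $\mathcal F(\sigma)$ for the feasible set from a full battery, and put $f(\sigma)=\log|\mathcal F(\sigma)|$. From now on, "site" means the final site of an active cell.

**Lemma 6.** *There are numbers $w_1,\dots,w_k\in[\log(1+2^{-\lambda}),\lambda]$ such that, for all $\sigma$,*
$$\Big|f(\sigma)-f(0)-\sum_{i=1}^kw_i\sigma_i\Big|\le1 .$$

**Proof:** Define
$$w_i(\sigma^{i-1})=f(\sigma^{i-1},1,0,\dots,0)-f(\sigma^{i-1},0,0,\dots,0),$$
so that $f(\sigma)-f(0)=\sum_i\sigma_iw_i(\sigma^{i-1})$. Take $w_i=w_i(0,\dots,0)$.

We first bound these increments. Let $e'$ and $e''$ be the arrivals before and after site $i$, and put $N'=N(e')N(e'')$. Silence on the site leaves the battery full. So for either center bit, the number of feasible words lies between $N'$ and $2^\lambda N'$.

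Raising the center bit to 1 keeps every feasible word and adds at least $N'$ new ones. Indeed, after a prefix that ends at level $s$, the site input $1^s0^{B+1-s}10^{B-1}$ is feasible exactly when the center bit is 1, and it then leaves the battery full. Hence $1+2^{-\lambda}\le2^{w_i}\le2^\lambda$.

It remains to show that $|w_i(\sigma^{i-1})-w_i|\le1/b$, since $k\le b$. Let $y$ be row $B$ of $M_{e'}$. Then
$$w_i(\sigma^{i-1})=\log\frac{y\,z_1}{y\,z_0},\tag{10}$$
where $z_0,z_1$ are positive column vectors that do not depend on $\sigma^{i-1}$. For nonzero nonnegative vectors with a common support, Hilbert's projective distance is
$$\Delta(y,y')=\max_s\log(y_s/y'_s)-\min_s\log(y_s/y'_s),$$
with $s$ ranging over that support. Replacing $y$ by $y'$ changes (10) by at most $\Delta(y,y')$. Multiplication by $M_0$ or $M_1$ keeps the supports equal and does not increase $\Delta$. By Birkhoff's theorem [12], a matrix with all entries in $[1,4^B]$ contracts $\Delta$ by the factor $\theta$.

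Column 0 of $M_\omega$ is zero, and all its other entries lie in $[1,4^B]$. For the lower bound, the input $1^s0^{B-s}0^{s'}1^{B-s'}$ leads from level $s$ to any level $s'\ge1$.

Now compare the row vectors produced by $\sigma^{i-1}$ and by $(0,\dots,0)$. Within cell $i$ they are multiplied by the same matrices. After the first copy of $\omega$, both have support $\{1,\dots,B\}$ and their distance is at most $4B$. At least $d-1$ further copies follow. At the site, their distance is therefore at most $4B\theta^{d-1}\le1/b$. $\blacksquare$

Call a site *silent* for the word $x$ if $x$ is zero on it. Let $j(x)$ be the number of silent sites.

**Lemma 7.** *Whether $x\in\mathcal F(\sigma)$ does not depend on the center bits of the sites that are silent for $x$. If $X$ is uniform on $\mathcal F(\sigma)$, then*
$$\mathbb E\Big[\frac1{j(X)+1}\Big]\le\frac{2^\lambda}{k+1}.$$

**Proof:** Silence on a site is always feasible and leaves the battery full, whatever the center bit. This proves the first claim.

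It also shows that replacing a feasible word by zeros on a site keeps it feasible. So, given $X$ outside a site, that site is silent with probability at least $2^{-\lambda}$. Hence $j(X)$ stochastically dominates a $\mathrm{Bin}(k,2^{-\lambda})$ variable. The second claim follows from
$$\mathbb E\Big[\frac1{\mathrm{Bin}(m,\alpha)+1}\Big]=\frac{1-(1-\alpha)^{m+1}}{(m+1)\alpha}\le\frac1{(m+1)\alpha}.\qquad\blacksquare\tag{11}$$

**Lemma 8.** *For all $b\ge2$, we have $G_b\le a_b-\frac12\log b+\frac12\log\log b+K$.*

**Proof:** It suffices to treat large $b$. Since $U$ is independent of $V$, we have $I(U;X)\le I(U;X|V)$. Fix $V=v$. If $X$ were uniform on $\mathcal F(\sigma)$, its law and the posterior of $\sigma$ would be
$$Q(x)=\sum_\sigma P(\sigma)2^{-f(\sigma)}\mathbf 1\{x\in\mathcal F(\sigma)\},\qquad R(\sigma|x)=\frac{P(\sigma)2^{-f(\sigma)}\mathbf 1\{x\in\mathcal F(\sigma)\}}{Q(x)} .$$
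For the actual encoder, fix $U=u$, and let $A_x$ be the set of $\sigma$ mapped to $x$. For $\sigma\in A_x$,
$$\log\frac{P(A_x)}{Q(x)}=f(\sigma)-\log\frac{P(\sigma|A_x)}{R(\sigma|x)} .$$
Averaging over $\sigma$ gives
$$D(P_{X|u,v}\|Q)=\mathbb E_P[f]-\sum_xP(A_x)\,D\big(P(\cdot|A_x)\,\|\,R(\cdot|x)\big).\tag{12}$$

Fix $x$ with $A_x\ne\emptyset$. Split $\sigma$ into the bits $\sigma'$ at silent sites and the remaining bits $\sigma''$. Fix a value of $\sigma''$ that occurs in $A_x$. By Lemma 7,
$$R(\sigma'|x,\sigma'')\propto P(\sigma')2^{-f(\sigma',\sigma'')}\quad\text{on all of }\{0,1\}^{j(x)}.$$
Let $\Sigma=\sum w_i\sigma_i$, summed over the silent sites. By Lemma 6, the law above is pointwise at most four times the product law $R'(\sigma')\propto P(\sigma')2^{-\Sigma}$. Also, confining $f$ to an interval of length 1 confines $\Sigma$ to an interval of length 3.

Under $R'$, the terms of $\Sigma$ are independent and bounded by $\lambda$. Their variances are bounded below by a positive constant depending only on $B$ and $q$. By the Berry–Esseen theorem, $\Sigma$ lies in any given interval of length 3 with probability at most $K/\sqrt{j(x)+1}$. This is trivial when $j(x)=0$.

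The law of $\sigma'$ given $A_x$ and $\sigma''$ is $P(\sigma')$ conditioned on a set. So Lemma 5 applies for each such $\sigma''$, and the chain rule for divergence gives
$$D\big(P(\cdot|A_x)\,\|\,R(\cdot|x)\big)\ge\tfrac12\log(j(x)+1)-K.\tag{13}$$

An encoder could make (13) weak by using words with few silent sites. Such words are rare under $Q$, so we reweight the test law:
$$\tilde Q(x)=\frac{Q(x)}{\xi\sqrt{j(x)+1}},\qquad \xi=\sum_x\frac{Q(x)}{\sqrt{j(x)+1}}\le\sqrt{\frac{2^\lambda}{k+1}} .$$
The bound on $\xi$ follows from Lemma 7 and Jensen's inequality. The law $\tilde Q$ does not depend on $u$. Hence (12) and (13) give
$$I(U;X|V=v)\le\max_uD(P_{X|u,v}\|\tilde Q)\le\mathbb E_P[f]-\tfrac12\log(k+1)+K .$$

Now average over $V$. The first term averages to $a_b$. The cells are active independently, each with probability $p\Pr[\mathrm{Bin}(h,p)\ge d]$. For large $b$ we have $d\ge4$, and Chebyshev's inequality shows that this probability is at least $p/2$. By Jensen's inequality and (11),
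$$\mathbb E[\log(k+1)]\ge-\log\mathbb E\Big[\frac1{k+1}\Big]\ge\log\frac{bp}{2L}\ge\log b-\log\log b-K.\qquad\blacksquare$$

**Theorem 2.** *For every finite $B\ge1$, every $0<q<1$ and all $\ell\ge2$,*
$$C_\ell\le\Lambda-\frac{\log\ell}{2\ell}+\frac{\log\log\ell+K}{\ell}.$$

**Proof:** It suffices to treat large $\ell$. Take $b=\lceil\ell/\log\ell\rceil$. By (6), (9) and Lemma 8,
$$(b+\ell)(\Lambda-C_\ell)\ge\tfrac12\log b-\tfrac12\log\log b-K\ge\tfrac12\log\ell-\log\log\ell-K .$$
For large $\ell$, the right side lies between $0$ and $\frac12\log\ell$. The result follows from $1/(b+\ell)\ge(1-2/\log\ell)/\ell$. $\blacksquare$

## VI. Achievable Rates with Lookahead

### A. Priority List Encoding

Divide time into frames of $\ell$ slots. At the start of a frame, the encoder knows all arrivals $E^\ell$ in that frame. The auxiliary variable $U$ is an ordering of $\{0,1\}^\ell$. The encoder sends the first word $X$ of this list that belongs to $\mathcal F_0(E^\ell)$.

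This word is feasible whatever the battery level. Successive frames therefore form a discrete memoryless channel from $U$ to $X$, and the rate $I(U;X)/\ell$ is achievable.

Reducing noncausal coding to ordinary coding through such a functional representation is an idea of [13]. The two-stage description of the list index below follows the approach of [9].

**Theorem 3.** *For every finite $B\ge1$, every $0<q<1$ and all $\ell\ge1$,*
$$C_\ell\ge\Lambda-\frac{\log\ell}{2\ell}-\frac1\ell\Big(\frac Bq+\frac12\log\frac{B^2}q+6\Big).$$

**Proof:** Let $U$ be uniform, and let $J$ be the position of $X$ in $U$. If $U$ and $X$ were independent, this position would be uniform on $\{1,\dots,2^\ell\}$. Data processing gives
$$I(U;X)=D(P_{UX}\|P_UP_X)\ge\ell-H(J).$$
Write $N_0=N_0(E^\ell)$ and $\Theta=\lfloor\log N_0\rfloor$. Then
$$\mathbb E[J|E^\ell]=\frac{2^\ell+1}{N_0+1}\le\frac{2^\ell}{N_0}\le2^{\ell-\Theta}.$$
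By (1), $H(J|\Theta)\le\ell-\mathbb E[\Theta]+\log\mathrm e$. Since $H(J)\le H(\Theta)+H(J|\Theta)$, we obtain
$$I(U;X)\ge a_\ell^0-\log(2\mathrm e)-H(\Theta).$$

Put $y=\ell B^2/q\ge1$. Rounding down changes a standard deviation by at most $\frac12$. So (6) gives
$$\operatorname{Var}\Theta+\tfrac1{12}\le\big(\sqrt{2y}+\tfrac12\big)^2+\tfrac1{12}\le4y ,$$
and (1) gives $H(\Theta)\le\frac12\log(8\pi\mathrm e\,y)$. The result follows from $a_\ell^0\ge\ell\Lambda-B/q$ and $\log(2\mathrm e)+\frac12\log(8\pi\mathrm e)<6$. $\blacksquare$

### B. Asymptotic Optimality of Priority List Encoding

The two bounds agree in their first two terms.

**Theorem 4.** *Consider the noiseless BEHC with any fixed finite battery size $B\ge1$ and i.i.d. Bernoulli($q$) arrivals, $0<q<1$. Then $C_\infty=\Lambda$, which is given by (7) when $B=1$. Every finite $\ell$ has $C_\ell<\Lambda$, and*
$$C_\ell=\Lambda-\frac{\log\ell}{2\ell}+O\Big(\frac{\log\log\ell}{\ell}\Big),\qquad\ell\to\infty .$$

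**Proof:** The expansion follows from Theorems 2 and 3. Since $C_\ell\le C_\infty\le\Lambda$ by Lemma 4, it implies $C_\infty=\Lambda$. It also gives $C_\ell<\Lambda$ for all large $\ell$, and hence for all finite $\ell$ by monotonicity. $\blacksquare$

The coefficient $1/2$ depends on neither $B$ nor $q$. The logarithmic factor is due to the receiver's ignorance of the arrivals. If the receiver knew them, the same frames would achieve $I(U;X|E^\ell)/\ell=a^0_\ell/\ell\ge\Lambda-B/(q\ell)$.

## VII. Extension to the Ternary Channel

In the ternary model of [1], the inputs are $\{-1,0,1\}$ and each nonzero symbol costs one unit. Let $\mathcal F_s$, $M_0$, $M_1$ and $\Lambda$ now count ternary words.

**Theorem 5.** *Theorem 4 holds for the noiseless ternary channel, with (7) replaced by*
$$\Lambda=q^2\sum_{k\ge1}r^{k-1}\log(2k+1).$$

**Proof:** Monotonicity and all the explicit input words in Sections IV–VI remain valid. Only the counts of words change.

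In (8), $2^\tau$ becomes $3^\tau$. This multiplies $B/q$ in (6) by $\log3$, and the variance bound by $(\log 3)^2$. In Lemmas 6–8, $2^\lambda$ becomes $3^\lambda$, so $w_i\in[\log(1+3^{-\lambda}),\lambda\log3]$. The nonzero entries of $M_\omega$ lie in $[1,9^B]$, so we take $\theta=(9^B-1)/(9^B+1)$ and replace $4B$ by $4B\log3$ in the definition of $d$. In Theorem 3, the list has $3^\ell$ entries, with $I(U;X)\ge\ell\log3-H(J)$ and $\mathbb E[J|E^\ell]\le3^\ell/N_0$.

These changes affect only the constants. For $B=1$, a piece of length $k$ now admits $2k+1$ words, which gives the series. $\blacksquare$

## VIII. Numerical Results

Table I compares the series (7) with known values for the binary channel with $B=1$. The rate $R_{M2}$ of second-order Markov instantaneous strategies and the causal genie bound $C^{genie}_{UB}$ are taken from [1]. The causal capacity $C_0$ is taken from [2]. None of our proofs uses these numbers.

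**Table I.** Rates for $B=1$, in bits per channel use.

| $q$ | $R_{M2}$ | $C_0$ | $C^{genie}_{UB}$ | $C_\infty$ |
|---|---|---|---|---|
| 0.1 | 0.220 | 0.234 | 0.260 | 0.299 |
| 0.3 | 0.436 | 0.457 | 0.518 | 0.565 |
| 0.5 | 0.589 | 0.611 | 0.694 | 0.733 |
| 0.7 | 0.730 | 0.744 | 0.833 | 0.857 |
| 0.9 | 0.881 | 0.885 | 0.948 | 0.957 |

By Theorem 1, raising the Markov order cannot close the gap between $R_{M2}$ and $C_0$, even in the limit. In every row $C_\infty$ exceeds the genie bound. At these harvesting rates, a long lookahead at the encoder is therefore worth more than revealing the battery state to the receiver of a causal system.

## IX. Conclusion

For the noiseless binary and ternary energy harvesting channels with Bernoulli arrivals and any finite battery, the capacity with lookahead $\ell$ approaches a Lyapunov exponent, with a loss asymptotic to $(\log\ell)/(2\ell)$. Coding in frames attains this leading loss, and no encoder improves on it. For the causal binary channel with a unit battery, instantaneous Shannon strategies are strictly suboptimal at every $0<q<1$. It remains open whether the $\log\log\ell$ term can be removed from Theorem 2, and what the causal capacity is for $B\ge2$.
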